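# The Limits of Homogeneity in Single Transition Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assortment optimization under the single transition choice model of Nip, Wang and Wang. The problem can be solved in linear time when the transition weights do not depend on the product at which a customer arrives. We ask how far this assumption can be relaxed.

Suppose that only the no-purchase weight depends on the arrival product, so that the transition matrix among products has rank one. We prove that the problem is strongly NP-Hard even when the no-purchase weights are nearly equal. When they are unrestricted, it is NP-Hard to guarantee any constant fraction of the optimal revenue above $152/153$.

We then identify the parameter that governs approximation schemes. Assume nonnegative revenues and positive no-purchase weights. Let $d$ be the rank of the transition matrix, let $\kappa<\infty$ be the largest factor by which a product's odds against no purchase vary with the arrival product, and put $D=d\log_2(1+\kappa/d)$. We give a deterministic $(1-\epsilon)$-approximation with running time $2^{O(D/\epsilon^7)}$ times a polynomial. For $n$ products, this is a polynomial time approximation scheme when $D=O(\log n)$. Under Gap-ETH, there is no such scheme when efficiently computable bounds on $d$ and $\kappa$ allow $D=\omega(\log n)$.

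## 1. Introduction

A retailer who does not carry a requested product can often keep the sale by showing substitutes. Nip, Wang and Wang (2017, 2021) describe this situation by the Markov chain choice model with single transition (MCST). The seller chooses an assortment and, for each missing product, a subset of the assortment to recommend. A customer who arrives at a missing product buys a recommended product or leaves.

Nip et al. show that the resulting optimization problem takes linear time when transitions are *homogeneous*, meaning independent of the arrival product. They also show that it is strongly NP-Hard in general, and they ask which other cases are tractable. Their hard instances are far from homogeneous, since different customers consider different products and the rank of the transition matrix is unbounded. One might therefore expect nearly homogeneous or low-rank instances to admit an exact algorithm, or at least a fully polynomial time approximation scheme (FPTAS).

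We show that both expectations fail unless P = NP, and we determine what can be obtained instead. We measure the departure from homogeneity by the rank $d$ and a heterogeneity ratio $\kappa$, defined in Section 3. The homogeneous case is $\kappa=1$. Throughout, revenues are nonnegative and no-purchase weights are positive. Our contributions are the following.

1. For every constant $c>0$, the problem is strongly NP-Hard when $d=1$ and $\kappa\le1+n^{-c}$, and it has no FPTAS there unless P = NP. In contrast, the rank-one problem has an FPTAS if the seller must recommend every offered product.
2. For $d=1$ and unrestricted $\kappa$, it is NP-Hard to guarantee any constant fraction above $152/153$.
3. For every rank and every finite $\kappa$, a $(1-\epsilon)$-optimal assortment can be found in time $2^{O(D/\epsilon^7)}$ times a polynomial, where $D=d\log_2(1+\kappa/d)$.
4. Under the gap exponential time hypothesis (Gap-ETH), the linear dependence of this exponent on $D$ is optimal for small fixed $\epsilon$.

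The last two results locate the point at which a polynomial time approximation scheme (PTAS) ceases to exist.

| Rank | PTAS exists | No PTAS under Gap-ETH |
|---|---|---|
| Any fixed $d\ge1$ | $\kappa=n^{O(1)}$ | $\kappa=n^{\omega(1)}$ |
| Unrestricted | $\kappa=O(\log n)$ | $\kappa=\omega(\log n)$ |
| At most $d(n)$, efficiently computable | $D=O(\log n)$ | $D=\omega(\log n)$ |

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats rank one, Section 5 treats arbitrary rank, and Section 6 concludes. All proofs are in the Appendix.

## 2. Related Work

The closest work is that of Nip et al. (2017, 2021). Besides the two results above, they study sparse special cases, revenue-ordered assortments and a mixed integer formulation. To our knowledge, no hardness result was known for the MCST problem with bounded rank or bounded heterogeneity.

Several related models are easier. The Markov chain choice model admits a polynomial time assortment algorithm at any rank (Blanchet et al. 2016). The homogeneous two step model of Paul et al. (2016) has an FPTAS. Goutam et al. (2019) obtain an FPTAS for a generalized Markov chain model under a constant-rank assumption. In these models the seller does not choose a recommendation for each arrival product. Customized offer sets do appear in El Housni and Topaloglu (2023) and Udwani (2021), where the difficulty comes from a constraint on the products carried. The MCST problem has no such constraint.

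We use several known techniques. Our algorithm follows the exhaustive sampling approach of Arora et al. (1999). It samples by sensitivity, as in Langberg and Schulman (2010), and bounds sensitivities using the barycentric spanners of Awerbuch and Kleinberg (2008). Related sensitivity bounds were obtained by peeling in Varadarajan and Xiao (2012), and for truncated losses in Musco et al. (2022). Theorem 2 uses the standard guess-and-knapsack method (see Désir et al. 2022). The first reduction encodes an arbitrary graph along a line. In this respect it resembles the hardness proof for maximum cut on interval graphs by Adhikary et al. (2023), although the gadgets are different.

## 3. Model

Let $\mathcal N=\{1,\dots,n\}$ be the set of products. Product $j$ has revenue $r_j\ge0$ and arrival probability $\lambda_j\ge0$. It has transition weights $v_{ji}\ge0$ to products and $v_{j0}>0$ to the no-purchase option. All data are rational.

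Only the odds $a_{ji}=v_{ji}/v_{j0}$ matter. Every nonnegative matrix $A=(a_{ji})$ can occur, by taking $v_{j0}=1/(1+\sum_i a_{ji})$. If $S$ is offered, the best recommendation at $j$ earns
$$f_j(S)=\max_{R\subseteq S}\frac{\sum_{i\in R}a_{ji}r_i}{1+\sum_{i\in R}a_{ji}}.$$
The MCST problem is to maximize
$$\mathbf R(S)=\sum_{j\in S}\lambda_jr_j+\sum_{j\notin S}\lambda_jf_j(S).$$
We call its optimal value OPT and identify sets with their indicator vectors. In reductions we leave $\lambda$ unnormalized, which only rescales the objective.

The *rank* of an instance is $d=\operatorname{rank}A$, and we ignore the trivial case $A=0$. Its *heterogeneity* is the least $\kappa\in[1,\infty]$ such that $a_{ji}\le\kappa a_{j'i}$ for all $i,j,j'$. We write
$$D=D(d,\kappa)=d\log_2(1+\kappa/d),\qquad\text{so that}\qquad \min\{d,\kappa\}\le D\le\kappa/\ln2 .$$

Put $F_j=f_j(\mathcal N)$ and $\Phi=\sum_j\lambda_jF_j$. We will use the following elementary facts.

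**Lemma 1.**

*(a) For $z\ge0$, we have $f_j(S)\ge z$ if and only if $\sum_{i\in S}a_{ji}(r_i-z)^+\ge z$. The latter holds with equality exactly at $z=f_j(S)$.*

*(b) The function $f_j$ is monotone and subadditive. For nonempty $S$, it is at most $\max_{i\in S}r_i$ and at most $\sum_{i\in S}a_{ji}r_i$.*

*(c) $\Phi\le4\,\mathrm{OPT}$.*

## 4. Rank-One Case

In this section we focus on $a_{ji}=u_i/w_j$, where $u_i\ge0$ is the *attraction* of product $i$ and $w_j>0$ is the *no-purchase weight* at $j$. Customers agree on the relative appeal of all substitutes and differ only in their tendency to leave. Here $\kappa=\max_jw_j/\min_jw_j$.

### 4.1. Nearly Homogeneous Transitions

By Lemma 1(a), the seller recommends the offered products whose revenue exceeds a cutoff. Slightly different no-purchase weights can place these cutoffs at different positions in the revenue order. We use this to simulate a family of quadratic programs.

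A *template* consists of an integer $m\ge1$, a finite set $J$, and positive integers $u_j$ and $p_j<\tau_j$ for each $j\in J$. We call $p_j$ the *height* and $\tau_j$ the *cutoff* of $j$. Let $P\ge2$ be an integer bounding $m$, $|J|$ and all these numbers. For $x\in\mathbb R^J$ and integers $k\ge0$, define
$$G_k(x)=\sum_{j\in J}u_j(p_j-k)^+x_j,\qquad B_k(x)=\sum_{j:\,p_j>k}u_jx_j=G_k(x)-G_{k+1}(x).$$
Let $h(p)=\sum_{k=0}^{m-1}(p-k)^+$ and $\mu_j=u_jh(p_j)/(\tau_j-p_j)$. The quadratic form of the template is
$$Q(x)=\sum_{k=0}^{m-1}G_k(x)B_k(x)+\sum_{j\in J}\mu_jx_jG_{\tau_j}(x).\tag{1}$$

**Lemma 2.** *Fix $c>0$. Given a template, one can construct in time polynomial in $P$ a rank-one instance and a number $R_0$ such that*
$$\Big|\mathrm{OPT}-R_0+\tfrac14\min_{\sigma\in\{-1,1\}^J}Q(\sigma)\Big|\le1 .$$
*Both $\kappa$ and $r_{\max}/r_{\min}$ are at most $1+n^{-c}$. All data are ratios of integers bounded by a polynomial in $P$, before and after normalization.*

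The first sum in (1) can force a group of products to behave as one binary variable. The second can link that variable to two arbitrary products higher in the revenue order. These two operations suffice to encode maximum cut.

**Theorem 1.** *For every constant $c>0$, the MCST problem is strongly NP-Hard on instances with $d=1$, $\kappa\le1+n^{-c}$ and $r_{\max}/r_{\min}\le1+n^{-c}$. It has no FPTAS on these instances unless P = NP.*

The next theorem shows that the seller's control over recommendations is responsible for the absence of an FPTAS.

**Theorem 2.** *Suppose that $a_{ji}=u_i/w_j$ and that the seller must recommend the whole assortment at every missing product. Then the assortment problem has an FPTAS.*

### 4.2. Unrestricted No-Purchase Weights

When the no-purchase weights are far apart, each customer's revenue can be made to depend almost entirely on one small block of products. We state the construction for every rank, because we need it again in Section 5. Write $\mathrm{mc}(H)$ for the size of a maximum cut of $H$.

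**Lemma 3.** *Let $H$ be a multigraph with $m$ edges and no loops or isolated vertices. Let $K\ge2$ and $1\le d\le m$ be integers. One can construct in polynomial time an instance with at most $5m+1$ products, rank at most $d$ and heterogeneity at most $dK^{18m/d}$, with the following property. Any assortment earning at least $\alpha\,\mathrm{OPT}$, where $0\le\alpha\le1$, yields in polynomial time a cut of size at least $(9\alpha-8-224/K)\,\mathrm{mc}(H)$.*

Håstad (2001), using gadgets of Trevisan et al. (2000), proved that it is NP-Hard to approximate maximum cut within any constant factor above $16/17$. This gives the following bound.

**Theorem 3.** *For every constant $\alpha>152/153$, it is NP-Hard to find an assortment earning at least $\alpha\,\mathrm{OPT}$ on rank-one instances with binary-encoded data.*

**Remark.** These instances have exponentially large $\kappa$. Theorem 4 below shows that superpolynomial $\kappa$ is necessary unless P = NP.

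## 5. General Case

### 5.1. An Approximation Scheme

Assume $\kappa<\infty$ and let $F=\min_jF_j$. If $F=0$, then every $F_j$ is zero and it is optimal to offer all products. We therefore assume $F>0$. Let $1/\epsilon\ge4$ be an integer and put $M=4/\epsilon^2$.

The algorithm assigns each arrival product $j$ a revenue target. The target is either zero or an element of
$$Z_j=\{F(1+\epsilon)^t:t\in\mathbb Z\}\cap[\epsilon F_j,F_j].$$
For $z>0$, define
$$c_{ji}(z)=\min\Big\{1,\frac{a_{ji}(r_i-z)^+}{z}\Big\},\qquad C_j(x,z)=\sum_ic_{ji}(z)x_i .$$
Each $c_{ji}$ is nonincreasing in $z$. Applying Lemma 1(a) at $z$ and at $z\min\{1,C_j(S,z)\}$ gives
$$f_j(S)\ge z\ \Longrightarrow\ C_j(S,z)\ge1,\qquad\qquad f_j(S)\ge z\min\{1,C_j(S,z)\}.\tag{2}$$

For $z\in Z_j$, call the pair $(j,z)$ *critical* if $C_j(\mathcal N,z)\le M$, and *slack* otherwise. The pair $(j,0)$ is also slack. A slack target is usually met by a random $\epsilon$-fraction of the products, so only critical pairs need attention. Define the *sensitivity* of product $i$ by
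$$s_i=\max\{c_{ji}(z):(j,z)\text{ is critical}\},$$
with $s_i=0$ if there is no critical pair. The next lemma explains the role of $D$.

**Lemma 4.** $\sum_is_i=O(D/\epsilon^4)$.

For targets $z_1,\dots,z_n$, define
$$L(x)=\sum_j\lambda_j\big[(r_j-z_j)x_j+\psi_j(x)\big],\qquad 
\psi_j(x)=\begin{cases}z_j\min\{1,C_j(x,z_j)\}&\text{if }(j,z_j)\text{ is critical},\\ z_j&\text{otherwise.}\end{cases}$$
This function is concave and can be maximized over a box by linear programming.

Fix a prime $q$ between $\max\{n,1/\epsilon\}$ and twice that number. For $\pi\in[0,1]^n$ with entries in $\frac1q\mathbb Z$, let $\Omega(\pi)$ be the list of the $q^2$ sets
$$\{i:(a+bi)\bmod q<q\pi_i\},\qquad a,b\in\{0,\dots,q-1\}.$$
A uniformly chosen member contains $i$ with probability $\pi_i$, and these events are pairwise independent.

**Algorithm 1.**

1. Let $\pi_i$ be the least positive multiple of $1/q$ that is at least $\min\{1,s_i/\epsilon^3\}$.
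2. For each $T\in\Omega(\pi)$ with $|T|\le3\sum_i\pi_i$, and each $T'\subseteq T$, perform Steps 3–5.
3. Put $\widehat C_j(z)=\sum_{i\in T'}c_{ji}(z)/\pi_i$. Let $z_j$ be the largest $z\in Z_j\cup\{0\}$ such that $(j,z)$ is slack or $\widehat C_j(z)\ge1-\epsilon$.
4. Maximize $L(x)$ over $x\in[0,1]^n$, with $x_i=1$ on $T'$ and $x_i=0$ on $T\setminus T'$.
5. Round each $\min\{1,x_i+\epsilon\}$ up to a multiple $x'_i$ of $1/q$. Evaluate every assortment in $\Omega(x')$.
6. Return the best assortment evaluated.

**Theorem 4.** *If $\kappa<\infty$, Algorithm 1 returns an assortment earning at least $(1-84\epsilon)\mathrm{OPT}$. Its running time is $2^{O(D/\epsilon^7)}$ times a fixed polynomial in the input size.*

Rescaling $\epsilon$ gives the guarantee stated in the introduction.

### 5.2. A Matching Lower Bound

Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017) asserts the following for some constants $\delta,\eta>0$. No algorithm running in time $O(2^{\delta N})$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which at most $(1-\eta)N$ clauses can be satisfied.

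For positive integer functions $d(n)$ and $\kappa(n)$, let $\mathcal C(d,\kappa)$ be the class of instances that have rank at most $d(n)$ and heterogeneity at most $\kappa(n)$, where $n$ is the number of products.

**Theorem 5.** *Assume Gap-ETH. There are constants $\epsilon_0,\gamma>0$ with the following properties.*

*(a) No algorithm guarantees $(1-\epsilon_0)\mathrm{OPT}$ in time $2^{\gamma D}$ times a polynomial in the input size, even for rank one.*

*(b) Suppose that $d(n)$ is computable in time polynomial in $n$ and that $D(d(n),\kappa(n))/\log n\to\infty$. Then no polynomial time algorithm guarantees $(1-\epsilon_0)\mathrm{OPT}$ on $\mathcal C(d,\kappa)$.*

Theorems 4 and 5 prove the table in Section 1. Theorems 1 and 4 also settle the case of constant heterogeneity without Gap-ETH.

**Corollary 1.** *For every constant $\kappa_0>1$, the MCST problem with $\kappa\le\kappa_0$ has a PTAS. It has no FPTAS unless P = NP.*

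## 6. Conclusion

The exact tractability of the homogeneous MCST problem does not survive small differences in the customers' tendency to leave. Near-optimal assortments remain efficiently computable over a much larger range. Under Gap-ETH, that range is determined by $d\log(1+\kappa/d)$.

Our bounds match in their dependence on $D$, but we have not determined the best dependence on $\epsilon$, and Algorithm 1 is not intended as a practical method. The exact approximation threshold for rank one with unrestricted $\kappa$ also remains open.

## Appendix

**Proof of Lemma 1.** A set $R$ earns at least $z$ exactly when $\sum_{i\in R}a_{ji}(r_i-z)\ge z$. Maximizing over $R\subseteq S$ gives the first claim of (a). The second follows because $\sum_{i\in S}a_{ji}(r_i-z)^+-z$ is continuous and strictly decreasing.

For (b), subadditivity follows by splitting a recommended set in two, which can only decrease the denominators. The other claims are immediate.

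For (c), let $R$ attain $F_j$, with purchase probabilities $\rho_i$. Recommending $R\cap S$ earns at least $\sum_{i\in R\cap S}\rho_ir_i$. If $S$ is uniformly random, a customer arriving at $j$ therefore brings expected revenue at least $r_j/2+\frac14\sum_{i\in R\setminus\{j\}}\rho_ir_i\ge F_j/4$. ∎

**Proof of Lemma 2.** Let $W=P^b$, where $b$ is a large integer depending only on $c$. The exponents hidden in $P^{O(1)}$ below do not depend on $b$. For $0\le k\le P$, set
$$w(k)=\frac{W(W-k)}{W^2+k}\in(0,1].$$
We create the following $n=|J|+m+1$ products.

| Product | Revenue | Attraction | No-purchase weight | Arrival weight |
|---|---|---|---|---|
| Anchor | $W^2+W$ | $W$ | $w(0)$ | $0$ |
| Probe $k$, for $0\le k<m$ | $W^2$ | $0$ | $w(k)$ | $W^2$ |
| $j\in J$ | $W^2+p_j$ | $u_j$ | $w(\tau_j)$ | $\lambda_j$ |

To define $\lambda_j$, consider the affine function
$$\sum_{j\in J}\mu_jG_{\tau_j}(x)-\sum_{k<m}w(k)G_k(x)-Q(x)+Q(x-\tfrac12\mathbf1)=\ell_0+\sum_{j\in J}\ell_jx_j .\tag{3}$$
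Its coefficients have absolute value at most $P^{O(1)}$. Let $\lambda_j$ be $W\mu_j+\ell_j/(\tau_j-p_j)$, rounded to a nearest multiple of $1/W$. Since $\mu_j\ge1/P$, this is positive for large $b$.

Some optimal assortment contains the anchor, because its arrival weight is zero and every $f_j$ is monotone. Let $S$ contain the anchor, and let $x$ indicate $S\cap J$. Consider a customer with no-purchase weight $w(k)$. Recommend to her the anchor and the offered products of $J$ with $p_j>k$. Since $W(W^2+W)=(W^2+k)(W+w(k))$, this earns
$$W^2+k+\frac{G_k(x)}{W+w(k)+B_k(x)}.\tag{4}$$
We have $0\le G_k(x)\le P^3<W$, so (4) lies in $[W^2+k,W^2+k+1)$. The recommended products are thus exactly the offered products with revenue above (4). By Lemma 1(a), the recommendation is optimal.

In particular, a missing probe earns at least its own revenue. Probes attract no one, so we may leave all of them out. It remains to optimize over $x\in\{0,1\}^J$.

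Write $\simeq$ for equality up to a computable constant independent of $x$ and an error of at most $P^{O(1)}/W$. By (4) and the identity $W^2/(W+t)=W-t+t^2/(W+t)$, probe $k$ contributes
$$\simeq WG_k(x)-w(k)G_k(x)-G_k(x)B_k(x).$$
Product $j\in J$ contributes
$$\lambda_jr_j+\lambda_j(1-x_j)\Big(\tau_j-p_j+\frac{G_{\tau_j}(x)}{W+w(\tau_j)+B_{\tau_j}(x)}\Big)
\simeq-\big(Wu_jh(p_j)+\ell_j\big)x_j+\mu_j(1-x_j)G_{\tau_j}(x).$$
The terms of order $W$ cancel, because $\sum_{k<m}G_k(x)=\sum_ju_jh(p_j)x_j$. By (1) and (3), the total revenue is
$$\simeq-Q(x-\tfrac12\mathbf1)=-\tfrac14Q(2x-\mathbf1).$$
For large $b$, the total error is at most one.

Finally, $\kappa\le w(0)/w(P)=1+O(P/W)$ and $r_{\max}/r_{\min}=1+1/W$. Since $n\le2P+1$, both are at most $1+n^{-c}$ for large $b$. The arrival weights have common denominator $W$, and each transition row has only one possibly non-integer entry before normalization. Hence all normalized data are ratios of polynomially bounded integers. ∎

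**Proof of Theorem 1.** We reduce from maximum cut in a simple graph $H$ with vertices $1,\dots,\nu$ and edges numbered $1,\dots,m$. Put
$$\Gamma=12m^3\nu,\qquad h_e=h(e)=e(e+1)/2\le m^2,\qquad \Gamma_e=\lceil\Gamma/h_e\rceil\ge3 .$$
Let $U$ be a large integer, chosen below.

*The template.* Each vertex $v$ gives an element with attraction $1$, height $p_v=m+12\nu+3v$ and cutoff $p_\nu+1$.

For each edge $e$ and each endpoint $v$ of $e$, put $L_{ev}=p_v-e>12\nu$. Create three elements $(e,v,s)$, for $s\in\{-1,0,1\}$. Element $(e,v,s)$ has height $e$ and cutoff $p_v+s$. The attractions are
$$u_{e,v,\pm1}=U\Gamma_e(L_{ev}\pm1),\qquad u_{e,v,0}=U(2\Gamma_eL_{ev}+1).$$
Consequently,
$$\mu_{e,v,\pm1}=Uh_e\Gamma_e,\qquad \mu_{e,v,0}=Uh_e(2\Gamma_e+1/L_{ev}).\tag{5}$$
For $\sigma\in\{-1,1\}^J$, let $Ub_e$ be the sum of $u_j\sigma_j$ over the six elements of edge $e$. Then $b_e$ is an integer. Call $\sigma$ *balanced* if every $b_e$ is zero.

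*Step 1: each edge has exactly two balanced patterns.* Let $e=\{v,v'\}$. Put $\alpha_v=\sigma_{e,v,-1}+2\sigma_{e,v,0}+\sigma_{e,v,1}$, and define $\alpha_{v'}$ in the same way. Then
$$b_e=\Gamma_e\big[(\alpha_v+\alpha_{v'})L_{ev'}+3\alpha_v(v-v')+\theta\big]+\sigma_{e,v,0}+\sigma_{e,v',0},$$
where $\theta=\sum_{y\in\{v,v'\}}(\sigma_{e,y,1}-\sigma_{e,y,-1})$ satisfies $|\theta|\le4$.

Suppose $b_e=0$. Since $\Gamma_e\ge3$, the bracket vanishes and $\sigma_{e,v,0}=-\sigma_{e,v',0}$. Since $|3\alpha_v(v-v')+\theta|<12\nu<L_{ev'}$, we get $\alpha_v+\alpha_{v'}=0$. It follows that $3|\alpha_v|\le4$. As $\alpha_v$ is even, $\alpha_v=\alpha_{v'}=0$.

Thus, for some $\zeta_e\in\{-1,1\}$, the signs are $\zeta_e(1,-1,1)$ at $v$ and $-\zeta_e(1,-1,1)$ at $v'$. Conversely, both of these patterns give $b_e=0$.

*Step 2: every minimizer of $Q$ is balanced.* Let $Q_1$ and $Q_2$ be the two sums in (1). Every cutoff exceeds $m$, so each $G_{\tau_j}$ involves only vertex elements. It vanishes when $j$ is itself a vertex element. By (5), $|Q_2(\sigma)|\le UY$ for a polynomially bounded $Y$ that does not depend on $U$.

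In absolute value, the vertex elements contribute at most $Z=\nu p_\nu$ to any $G_k$ and at most $\nu$ to any $B_k$. If $\sigma$ is balanced, the edge elements contribute nothing, so $|Q_1(\sigma)|\le m\nu Z$.

Otherwise, let $e$ be the largest edge with $b_e\ne0$. Then $|B_{e-1}|\ge U-\nu$. Using $B_k=G_k-G_{k+1}$ and $|G_m|\le Z$, we obtain
$$Q_1=\tfrac12(G_0^2-G_m^2)+\tfrac12\sum_{k<m}B_k^2\ge\tfrac12(U-\nu)^2-\tfrac12Z^2 .$$
Choose a polynomially bounded $U\ge Z$ with $\frac12(U-\nu)^2-\frac12Z^2>m\nu Z+2UY$. Then every balanced vector has smaller $Q$ than every unbalanced vector.

*Step 3: the value of a balanced vector.* For integers $p\ge1$, the second difference $G_{p-1}-2G_p+G_{p+1}$ equals $\sum_{j:\,p_j=p}u_j\sigma_j$. At $p=p_v$ it equals $\sigma_v$. By (5), edge $e=\{v,v'\}$ therefore contributes
$$\zeta_eUh_e\Big[\Gamma_e(\sigma_v-\sigma_{v'})-\frac{G_{p_v}}{L_{ev}}+\frac{G_{p_{v'}}}{L_{ev'}}\Big]$$
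to $Q_2$. We have $|G_{p_v}|,|G_{p_{v'}}|\le3\nu^2$ and $|h_e\Gamma_e-\Gamma|\le m^2$. The contribution thus differs from $U\Gamma\zeta_e(\sigma_v-\sigma_{v'})$ by at most $Um^2(2+\nu/2)\le3Um^2\nu$. Including $Q_1$,
$$\Big|Q(\sigma)-U\Gamma\sum_{e=\{v,v'\}}\zeta_e(\sigma_v-\sigma_{v'})\Big|\le4Um^3\nu=U\Gamma/3 .$$
The signs $\zeta_e$ and $\sigma_v$ are free, so the minimum of the sum over edges is $-2\,\mathrm{mc}(H)$.

Lemma 2 now gives
$$\Big|\mathrm{OPT}-R_0-\frac{U\Gamma}{2}\mathrm{mc}(H)\Big|\le\frac{U\Gamma}{12}+1\le\frac{U\Gamma}{8}.$$
Any estimate of OPT with additive error at most one determines $\mathrm{mc}(H)$ by rounding. All data are polynomially bounded, which proves strong NP-Hardness. Since OPT is also polynomially bounded, an FPTAS would produce such an estimate in polynomial time. ∎

**Proof of Theorem 2.** Put $\alpha(S)=\sum_{i\in S}u_ir_i$ and $\beta(S)=\sum_{i\in S}u_i$. A customer at $j\notin S$ now brings $\alpha(S)/(w_j+\beta(S))$. Let $S^*$ be optimal. If $\alpha(S^*)=0$, then $\mathcal N$ is also optimal, and we always include it as a candidate.

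Otherwise, take $1/\epsilon$ to be an integer. Enumerate polynomially many pairs of powers of $1+\epsilon$ to find
$$\hat\alpha\le\alpha(S^*)\le(1+\epsilon)\hat\alpha,\qquad \beta(S^*)\le\hat\beta\le(1+\epsilon)\beta(S^*).$$
For each pair, maximize $\sum_{j\in S}\lambda_jr_j+\sum_{j\notin S}\lambda_j\hat\alpha/(w_j+\hat\beta)$ subject to
$$\sum_{i\in S}\Big\lceil\frac{nu_ir_i}{\epsilon\hat\alpha}\Big\rceil\ge\frac n\epsilon,\qquad\sum_{i\in S}\Big\lfloor\frac{nu_i}{\epsilon\hat\beta}\Big\rfloor\le\frac n\epsilon .$$
Capping the first sum at $n/\epsilon$ gives a dynamic program with $O(n^3/\epsilon^2)$ states.

For the correct pair, $S^*$ is feasible and its surrogate value is at least $(1+\epsilon)^{-2}$ times its revenue. Every feasible $S$ satisfies $\alpha(S)\ge(1-\epsilon)\hat\alpha$ and $\beta(S)\le(1+\epsilon)\hat\beta$. The best candidate therefore earns at least a fraction $(1-\epsilon)/(1+\epsilon)^3$ of the optimum. ∎

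**Proof of Lemma 3.** We form three kinds of blocks of products:

- For each edge $e=\{v,v'\}$, an *edge block* with two products $(e,v)$ and $(e,v')$.
- For each vertex $v$, a *vertex block* with one product $v$.
- A *top block* with one product.

Each edge also has a *tester*, which is a product of revenue zero that belongs to no block.

Place the blocks in distinct slots $(k,t)$, where $k\in\{1,\dots,d\}$ is a channel and $t\ge1$ is a tier. Use the lowest $\lceil m/d\rceil$ tiers for edge blocks, the next $\lceil2m/d\rceil$ for vertex blocks, and one more for the top block. This takes at most $3m/d+3\le6m/d$ tiers. Products in tier $t$ have revenue $K^t$.

Every product $j$ has a destination block and a weight $\omega_j$, as follows. The weights sum to $8m$.

| Product | Destination | $\omega_j$ |
|---|---|---|
| Tester of $e$ | Block of $e$ | $2$ |
| $(e,v)$ | Block of $v$ | $2$ |
| $v$ | Top block | $\deg v$ |
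| Top product | Top block | $0$ |

Suppose that the destination of $j$ is in slot $(k,t)$. Set $\lambda_j=\omega_j/K^t$. For a product $i$ in slot $(k',t')$, set
$$a_{ji}=K^{1+3(t-t')}\cdot\begin{cases}1&\text{if }k'=k,\\1/(dK^2)&\text{otherwise.}\end{cases}$$
Set $a_{ji}=0$ when $i$ is a tester. Rows with the same destination channel are proportional, so the rank is at most $d$. The heterogeneity is at most $dK^2K^{3(6m/d-1)}\le dK^{18m/d}$.

Let $\chi_j(S)$ be $1$ if $S$ meets the destination of $j$, and $0$ otherwise. Recommending one product of the destination, when possible, gives $f_j(S)\ge K^t(\chi_j(S)-1/K)$. For an upper bound, apply Lemma 1(b) to four parts of $S$: the destination, the tiers below $t$, the higher tiers of channel $k$, and the rest. This gives
$$\frac{f_j(S)}{K^t}\le\chi_j(S)+\frac1K+2\sum_{s\ge1}K^{1-2s}+\frac{2d}{dK^2}\sum_{s\ge0}K^{1-2s}\le\chi_j(S)+\frac7K .$$
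Also, $r_j\le K^{t-1}$ whenever $\omega_j>0$. Hence $I(S)=\sum_{j\notin S}\omega_j\chi_j(S)$ satisfies
$$|\mathbf R(S)-I(S)|\le56m/K.\tag{6}$$

Adding the top product cannot decrease $I$. Suppose it is offered, and let $y_v$ and $x_{ev}$ indicate whether $v$ and $(e,v)$ are offered. Offering a tester cannot increase $I$, so suppose that no tester is offered. Then $I(S)$ is the sum over edges $e=\{v,v'\}$ of
$$(1-y_v)+(1-y_{v'})+2y_v(1-x_{ev})+2y_{v'}(1-x_{ev'})+2\max\{x_{ev},x_{ev'}\}.$$
The maximum over $x_{ev},x_{ev'}$ is $4$ when $y_v=y_{v'}$ and $5$ otherwise.

Let $\mathrm{cut}(S)$ be the size of the cut defined by the offered vertex products. We have shown that $I(S)\le4m+\mathrm{cut}(S)$ for every $S$, and that $\max_SI(S)=4m+\mathrm{mc}(H)$. If $\mathbf R(S)\ge\alpha\,\mathrm{OPT}$, then (6) and $m\le2\,\mathrm{mc}(H)$ give
$$\mathrm{cut}(S)\ge\alpha\,\mathrm{mc}(H)-4(1-\alpha)m-112m/K\ge(9\alpha-8-224/K)\,\mathrm{mc}(H).\qquad∎$$

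**Proof of Theorem 3.** Apply Lemma 3 with $d=1$. If $\alpha>152/153$, then $9\alpha-8-224/K>16/17$ for a large constant $K$. The claim follows from Håstad's theorem. ∎

**Proof of Lemma 4.** A finite family of vectors of rank at most $d$ contains a *spanner*. This is a subfamily of at most $d$ vectors of which every member is a linear combination with coefficients in $[-1,1]$. To see this, choose a basis of maximum absolute determinant within the span and apply Cramer's rule.

Fix a grid point $z=F(1+\epsilon)^t$ for which $J_z=\{j:(j,z)\text{ is critical}\}$ is nonempty. Put $s(z)=\sum_i\max_{j\in J_z}c_{ji}(z)$. Then $\sum_is_i\le\sum_zs(z)$. We bound $s(z)$ in two ways.

*Using the rank.* The nonnegative matrix $b_{ji}=a_{ji}(r_i-z)^+/z$, with $j\in J_z$, has rank at most $d$. Remove a spanner of its columns, and repeat until $M+1$ spanners have been removed. The removed columns contribute at most $(M+1)d$ to $s(z)$.

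Fix $j\in J_z$. Since $\sum_i\min\{1,b_{ji}\}\le M$, the entries of row $j$ sum to less than one on some removed spanner. Every remaining column is a combination of that spanner with coefficients in $[-1,1]$. Hence $b_{ji}<1$ on all remaining columns.

On the remaining submatrix we thus have $b_{ji}=c_{ji}(z)$, and each row sums to at most $M$. Take a spanner of the rows of this submatrix. The sum of its rows dominates every row entrywise, so the remaining columns contribute at most $dM$. Therefore $s(z)\le(2M+1)d$.

*Using the heterogeneity.* Since $c_{j'i}(z)\le\kappa c_{ji}(z)$, comparison with any one $j\in J_z$ gives $s(z)\le\kappa M$. For $z\ge F$, compare instead with a row $j_0$ for which $F_{j_0}=F$. By Lemma 1(a),
$$s(z)\le\frac\kappa z\sum_ia_{j_0i}(r_i-F)^+=\frac{\kappa F}z .$$

*Summation.* All positive targets are at least $\epsilon F$. There are $O(\epsilon^{-1}\log(1/\epsilon))$ grid points in $[\epsilon F,F)$, and $O(1/\epsilon)$ in each interval $[2^kF,2^{k+1}F)$. Thus
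$$\sum_is_i=O\Big(\frac M\epsilon\Big)\Big[\min\{d,\kappa\}\log\frac1\epsilon+\sum_{k\ge0}\min\{d,\kappa2^{-k}\}\Big].$$
The last sum is at most $2\kappa$ if $\kappa\le d$, and at most $d(\log_2(\kappa/d)+3)$ otherwise. In both cases it is $O(D)$. Since $\min\{d,\kappa\}\le D$ and $M=4/\epsilon^2$, the lemma follows. ∎

**Proof of Theorem 4.** By Lemma 4, $\sum_i\pi_i\le1+\epsilon^{-3}\sum_is_i=O(D/\epsilon^7)$. Step 2 therefore has at most $q^22^{O(D/\epsilon^7)}$ iterations. Step 1 and each iteration take time polynomial in the input size and $1/\epsilon$. Since $D\ge1$, this proves the running time.

We will repeatedly use the following consequence of Step 1:
$$c_{ji}(z)\le\epsilon^3\pi_i\quad\text{whenever }(j,z)\text{ is critical and }\pi_i<1.\tag{7}$$

*Some linear program has a large value.* Let $S^*$ be optimal. Draw $T$ uniformly from $\Omega(\pi)$ and take $T'=T\cap S^*$. For a critical pair, $\widehat C_j(z)$ has mean $C_j(S^*,z)$. By (7) and pairwise independence, its variance is at most $\epsilon^3C_j(S^*,z)$.

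We claim that for each $j$, with probability at least $1-2\epsilon$,
$$z_j\ge f_j(S^*)-2\epsilon F_j\qquad\text{and}\qquad\psi_j(S^*)\ge(1-2\epsilon)z_j .\tag{8}$$

For the first inequality, let $z^-$ be the largest element of $Z_j$ that is at most $f_j(S^*)$. If there is none, then $f_j(S^*)\le2\epsilon F_j$ and the inequality is trivial. Otherwise $z^-\ge f_j(S^*)-\epsilon F_j$. If $(j,z^-)$ is slack, then $z_j\ge z^-$. If it is critical, then $C_j(S^*,z^-)\ge1$ by (2). Chebyshev's inequality then gives $\widehat C_j(z^-)\ge1-\epsilon$, and hence $z_j\ge z^-$, with probability at least $1-\epsilon$.

For the second inequality, let $z^+$ be the smallest target such that $(j,z^+)$ is critical and $C_j(S^*,z^+)<1-2\epsilon$. If there is none, the inequality always holds. Otherwise Chebyshev's inequality gives $\widehat C_j(z^+)<1-\epsilon$ with probability at least $1-\epsilon$. By monotonicity, every target $z\ge z^+$ is then critical and has $\widehat C_j(z)<1-\epsilon$. Hence $z_j<z^+$, which completes the proof of (8).

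The amount by which the $j$th term of $L(S^*)$ falls short of the true revenue, before weighting by $\lambda_j$, is
$$\Delta_j=\mathbf 1[j\notin S^*]\,\big(f_j(S^*)-z_j\big)+z_j-\psi_j(S^*).$$
We always have $\Delta_j\le F_j$, and $\Delta_j\le4\epsilon F_j$ when (8) holds. Thus $\mathbb E\sum_j\lambda_j\Delta_j^+\le6\epsilon\Phi$.

By Markov's inequality, each of the events $\sum_j\lambda_j\Delta_j^+>18\epsilon\Phi$ and $|T|>3\sum_i\pi_i$ has probability at most $1/3$. Some $T$ avoids both. In the corresponding iteration $S^*$ is feasible in Step 4, so the computed solution satisfies
$$L(x)\ge\mathrm{OPT}-18\epsilon\Phi.\tag{9}$$

*Rounding loses little.* Fix this iteration and draw $X$ uniformly from $\Omega(x')$. Note that $\max\{x_i,\epsilon\}\le x'_i\le x_i+2\epsilon$. We claim that
$$\mathbb E\min\{z_j,f_j(X)\}\ge\psi_j(x)-\epsilon z_j .\tag{10}$$
This is trivial if $z_j=0$.

Suppose $(j,z_j)$ is slack and $z_j>0$. Then $C_j(X,z_j)$ has mean $\mu\ge\epsilon M=4/\epsilon$ and variance at most $\mu$. By Chebyshev's inequality, it is below one with probability at most $4/\mu\le\epsilon$. Now (2) gives (10).

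Suppose $(j,z_j)$ is critical. Let
$$Y=\sum_{i\in T'}c_{ji}(z_j)+\sum_{i\notin T}c_{ji}(z_j)X_i\le C_j(X,z_j).$$
Its mean $\mu$ is at least $C_j(x,z_j)$. Every $i\notin T$ has $\pi_i<1$, so (7) gives $\operatorname{Var}Y\le\epsilon^3\mu$. With $\bar\mu=\max\{1,\mu\}$,
$$\mathbb E\min\{1,Y\}\ge\mathbb E\min\{1,Y/\bar\mu\}\ge\frac{\mu-\mathbb E|Y-\mu|}{\bar\mu}\ge\min\{1,\mu\}-\epsilon .$$
Again (2) gives (10).

A customer arriving at $j$ brings at least $(r_j-z_j)X_j+\min\{z_j,f_j(X)\}$, as one checks separately for $X_j=0$ and $X_j=1$. By (10) and $z_j\le F_j$, we get $\mathbb E\,\mathbf R(X)\ge L(x)-3\epsilon\Phi$. By (9) and Lemma 1(c), some evaluated assortment earns at least $\mathrm{OPT}-21\epsilon\Phi\ge(1-84\epsilon)\mathrm{OPT}$. ∎

**Proof of Theorem 5.** The approximation-preserving reductions from maximum 3-satisfiability to maximum cut have linear size (Papadimitriou and Yannakakis 1991). Gap-ETH therefore gives constants $\epsilon_1,\delta_1>0$ such that no algorithm finds a $(1-\epsilon_1)$-optimal cut in every $m$-edge multigraph in time $O(2^{\delta_1m})$.

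Put $\epsilon_0=\epsilon_1/18$ and $K=\lceil448/\epsilon_1\rceil$. On the instances of Lemma 3, a $(1-\epsilon_0)$-optimal assortment yields a $(1-\epsilon_1)$-optimal cut.

For (a), use Lemma 3 with $d=1$. Then $D\le\log_2(1+K^{18m})\le19m\log_2K$, so any positive $\gamma<\delta_1/(19\log_2K)$ works.

For (b), suppose that a polynomial time algorithm exists. Fix a small rational $\theta>0$. Given a multigraph with $m$ edges, put $n=2^{\lceil\theta m\rceil}$, $d=d(n)$ and $\kappa=\kappa(n)$. For all sufficiently large $m$, we have $n\ge5m+1$ and $D(d,\kappa)\ge2K^{18}m$.

Apply Lemma 3 with rank parameter $\min\{d,m\}$. The resulting heterogeneity is at most $\kappa$ in both cases:

- If $d\ge m$, then $\kappa\ge D(d,\kappa)\ln2\ge mK^{18}$.
- If $d<m$, then $\kappa/d\ge2^{2K^{18}m/d}-1\ge K^{18m/d}$.

Pad the instance to exactly $n$ products. Each new product has zero revenue, zero arrival weight, a zero column in $A$, and a copy of an existing row. This changes neither the objective, the rank nor the heterogeneity, so the padded instance lies in $\mathcal C(d,\kappa)$.

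The assumed algorithm now finds a $(1-\epsilon_1)$-optimal cut in time $n^{O(1)}=2^{O(\theta m)}$, where the constant in the exponent does not depend on $\theta$. For small enough $\theta$, this contradicts the choice of $\delta_1$. ∎
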